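\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{terminology}[theorem]{Terminology}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rk}{rk}

\title[The least order of a PDE constraint]{The least order of a PDE constraint on functions computed by a neural network}
\author{Claude}
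\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedforward network whose neurons carry arbitrary smooth functions computes a class of superpositions. Filom, Kording and Farhoodi showed, by counting parameters, that this class satisfies an algebraic PDE if every neuron has fewer arguments than the network has inputs. We determine exactly which architectures satisfy such a PDE. For every architecture we also determine the least order of one, up to a factor that depends only on the number of inputs. The answer is the parameter count of the best \emph{coarsening} of the network. The same count gives, up to the same factor, the dimension of the set of Taylor polynomials of computable functions in every degree. Finally, for perceptrons with $n$ inputs, $L\geq2$ hidden layers of width $m\geq n$ and arbitrary smooth activation functions, we show that the least order is comparable to $(Lm)^{1/(n-1)}+(Lm^2)^{1/n}$.
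\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
The architecture of a network can force polynomial relations among the partial derivatives of every function that it computes. The order at which the first relation appears measures expressive power: below that order the network realizes an open set of Taylor polynomials, and from that order on it misses almost all of them. Our aim is to read this threshold from the graph.

\begin{example}\label{ex:intro}
Let $n\geq3$. A word $i_0i_1\dots i_N$ in the letters $1,\dots,n$ defines a network with $N$ bivariate neurons:
\begin{equation}\label{eq:chain}
y_0=x_{i_0},\qquad y_j=f_j(y_{j-1},x_{i_j})\quad(1\leq j\leq N),\qquad F=y_N.
\end{equation}
For $N\geq2$, the results of \cite{FKF} provide a PDE of order at most $n(N-1)$ that $F$ satisfies for all choices of the $f_j$. The true threshold depends strongly on the word. For $1212\dots123$, all neurons but the last merge into one function of $x_1,x_2$. Hence
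$$F_{x_1x_3}F_{x_2}=F_{x_2x_3}F_{x_1},$$
however large $N$ is. For a word that cycles through all $n$ letters, no such merging suggests itself, but a parameter count cannot exclude a hidden relation of low order. We shall prove that there is none: the least order is comparable to $N^{1/(n-2)}$ (Example \ref{ex:cyclic}).
\end{example}

The main theorem says that the example is typical. Up to a constant factor, merging neurons is the only way to lower the order.

\subsection{Statements of main results}
Throughout, $n\geq2$. We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $n$.

\begin{terminology}\leavevmode
\begin{itemize}
\item A \textbf{network} $\cN$ is a finite directed acyclic graph. Its vertices without parents are the \textbf{inputs} $x_1,\dots,x_n$, and the others are \textbf{neurons}. One neuron $o$ is the output, and every neuron has a path to $o$. Paths are directed and may consist of one vertex. Repeated input labels and repeated edges are merged, which does not affect what is computed.
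\item Assign to each neuron $v$ a smooth function $f_v$ with one argument for each parent. This defines signals $y_{x_i}=x_i$ and $y_v=f_v((y_u)_{u\to v})$. The function $F=y_o$ is \textbf{computed} by $\cN$.
\item For $r\geq1$, let $\mathbf{J}_r$ be the set of vectors $(\partial^\alpha F(q))_{1\leq|\alpha|\leq r}$, where $q\in\R^n$ and $F$ is computed by $\cN$ near $q$. It lies in a space of dimension $\binom{r+n}{n}-1$. The dimension of its Zariski closure is denoted by $d(r)$.
\item A \textbf{PDE constraint} of order at most $r$ is a non-zero polynomial that vanishes on $\mathbf{J}_r$. One exists exactly when $d(r)<\binom{r+n}{n}-1$. The least such $r$ is $\ord(\cN)$; it is $\infty$ if there is none.
\end{itemize}
\end{terminology}

\begin{definition}
A \emph{separator} of a neuron $v$ is a set of proper ancestors of $v$ that meets every path from an input to $v$. A \emph{coarsening} of $\cN$ consists of a set $S$ of neurons containing $o$ and, for each $s\in S$, a separator $T_s$ of $s$ made of inputs and members of $S$. Put
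$$
\kappa(r)=\min_{\text{coarsenings}}\ \sum_{s\in S}\left[\binom{r+|T_s|}{r}-1\right],
\qquad
\rho(\cN)=\inf\left\{r\geq1:\ \kappa(r)<\binom{r+n}{n}-1\right\}.
$$
\end{definition}

Both $\kappa$ and $\rho$ are combinatorial invariants of the graph.

\begin{theorem}\label{main}
A network $\cN$ with $n$ inputs admits a PDE constraint if and only if each of its neurons has a separator with fewer than $n$ elements. In that case
$$(2n)^{-3n}\rho(\cN)\leq\ord(\cN)\leq\rho(\cN).$$
\end{theorem}

There is no assumption on the size, the depth, or the numbers of parents and children. We obtain the theorem together with an estimate that holds in every degree.

\begin{theorem}\label{main-dim}
For every network with $n$ inputs and every $r\geq1$,
$$(2n)^{-3n}\kappa(r)\leq d(r)\leq\kappa(r).$$
\end{theorem}

The upper bounds are parameter counts, and the substance of both theorems is in the lower bounds. For fixed $n$, the proof also estimates $\ord(\cN)$ and $d(r)$ in polynomial time (Corollary \ref{cor:algorithm}).

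A second regime studied in \cite{FKF} restricts each neuron to the form $\sigma_v(\langle\mathbf{w}_v,\mathbf{y}\rangle)$, with free weights and a free smooth activation function $\sigma_v$. We write $\ord^{\rm act}$ for the least order of a PDE constraint on this smaller class.

\begin{theorem}\label{main-act}
Let $\cN$ have $n$ inputs, $L\geq2$ hidden layers of width $m\geq n$ and one output neuron, with consecutive layers fully connected. Then
$$\ord^{\rm act}(\cN)\asymp(Lm)^{\frac1{n-1}}+(Lm^2)^{\frac1n}.$$
\end{theorem}

\subsection{Related work}
Comparing numbers of Taylor coefficients in order to obstruct superpositions goes back to Hilbert \cite{Hil} and Ostrowski \cite{Ost}. The closest work to ours is that of Filom, Kording and Farhoodi \cite{FKF}. Their Theorem 1.4 and Corollary 2.2 give a PDE constraint of order at most $n(N-1)$ for a network of $N\geq2$ neurons, each with fewer than $n$ parents. They observe that this order need not be the least. Theorem \ref{main} replaces their hypothesis by a necessary and sufficient one, and their order by one that is optimal, up to a constant, for each individual architecture. Theorem \ref{main-dim} answers the analogue, for Taylor polynomials, of their question on estimating dimensions of functional varieties \cite[\S7]{FKF}. In the second regime, the order stated in their corollary exceeds the number of connections. The inequality behind it already gives the upper bound of Theorem \ref{main-act}, and we supply the lower bound.

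Explicit equations are known for special architectures; see Buck \cite{Buck}, the treatment of trees with distinct inputs in \cite{FFJK}, and the examples of \cite{FKF}. For bivariate functions built from univariate functions and addition, Beloshapka \cite{Bel07,Bel19} studied the defining differential equations and computed their orders in small cases. Stepanova \cite{Ste} estimated the order of such criteria for his complexity classes. A parameter count for Kolmogorov--Arnold networks appears in \cite{SMS}. Lower bounds on dimension are known in other settings, notably layered networks with power activations \cite{KTB,FRWY,MM} and interpolation of generic data \cite{MT}. We know of no earlier lower bound for $\ord(\cN)$ or $d(r)$ that matches an upper bound on all graphs.

The proof borrows several ideas. We use the representation of path matroids by generic weights, due to Mason \cite{Mas} and Lindstr\"om \cite{Lin}. Coarsenings are the covers by cuts used to map circuits to lookup tables \cite{CD}, and Lemma \ref{lem:flats}(d) is akin to the bound on important separators \cite{Marx}. Ranks of Taylor coefficients of a low-rank matrix are bounded in the spirit of \cite{EGOW}. Differentiating a family of equations with respect to its parameters is a familiar device in algebraic geometry; see for instance \cite{EKL}.

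\subsection{Outline of the paper}
The upper bounds are proved in \S\ref{sec:upper}, and \S\ref{sec:toy} works out two examples. The lower bounds in Theorems \ref{main} and \ref{main-dim} occupy \S\ref{sec:general}. Theorem \ref{main-act} is proved in \S\ref{sec:act}, and \S\ref{sec:conclusion} lists what remains open. Appendix \ref{app} contains the proofs of two technical lemmas.

\section{PDE constraints from coarsenings}\label{sec:upper}

\begin{proposition}\label{prop:upper}
We have $d(r)\leq\kappa(r)$ and $\ord(\cN)\leq\rho(\cN)$. Moreover, $\rho(\cN)$ is finite if and only if each neuron has a separator with fewer than $n$ elements. In that case $\rho(\cN)\leq nN$, where $N$ is the number of neurons.
\end{proposition}

\begin{proof}
Fix a coarsening and $s\in S$. Expand $y_s$ in terms of the signals of its parents, and keep expanding every signal whose vertex is not in $T_s$. No input outside $T_s$ is reached, so $y_s$ is a smooth function of $(y_t)_{t\in T_s}$. Thus $F$ is a superposition of $|S|$ functions, according to a scheme that depends only on the coarsening. By the chain rule, $\mathbf{J}_r$ lies in the image of a polynomial map whose variables are the derivatives of orders $1,\dots,r$ of these functions. Counting them gives $d(r)\leq\kappa(r)$, and hence $\ord(\cN)\leq\rho(\cN)$.

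If each neuron has a separator of size less than $n$, use these separators and let $S$ contain all neurons. For $r=nN$ we have $\binom{r+n}{n}=(N+1)\binom{r+n-1}{n-1}$, so $\rho(\cN)\leq nN$.

Conversely, if $\rho(\cN)$ is finite, some coarsening has $|T_s|<n$ for all $s$. Given a neuron $v$, follow a path from $v$ to $o$ as far as its first vertex $s$ in $S$. This segment avoids $T_s$. Hence every path from an input to $v$ meets $T_s$ before $v$, and the proper ancestors of $v$ in $T_s$ form a separator of $v$.
\end{proof}

\section{Toy examples}\label{sec:toy}
The coarsening with $S=\{o\}$ shows that always $\kappa(r)\leq\binom{r+n}{n}-1$. Only coarsenings whose separators all have fewer than $n$ elements can do better. We call them \emph{proper}.

\begin{example}\label{ex:cyclic}
Take the network \eqref{eq:chain} with $n\geq3$ and $i_j\equiv j\pmod n$. If $j\geq n$, a separator of $y_j$ that avoids $y_{j-1},\dots,y_{j-n+1}$ contains all the inputs. A proper coarsening therefore retains at least $N/n$ neurons. Every separator has at least two elements, since two otherwise disjoint paths lead from the inputs to each neuron. Comparing with the network itself, we get $\kappa(r)\asymp\min(Nr^2,r^n)$. Theorems \ref{main} and \ref{main-dim} give
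$$d(r)\asymp\min(Nr^2,r^n),\qquad\ord(\cN)\asymp N^{\frac1{n-2}}.$$
\end{example}

\begin{example}\label{ex:multiplicity}
Let $n\geq4$ and consider
$$z_j=h_j(x_1,\dots,x_{n-1}),\qquad y_0=x_n,\qquad y_j=f_j(y_{j-1},z_j),\qquad F=y_N.$$
A separator of $y_j$ contains a last vertex $y_i$ of the chain $y_0,\dots,y_{j-1}$. If it has fewer than $n$ elements, it misses one of $x_1,\dots,x_{n-1}$, and so it contains $z_{i+1},\dots,z_j$. A proper coarsening thus retains every $z_j$. It follows that $\kappa(r)\asymp\min(Nr^{n-1},r^n)$ and $\ord(\cN)\asymp N$.

This lower bound cannot be seen by linearizing at a network with linear neurons. There, a first variation of $F$ is a sum of \emph{one} function of $x_1,\dots,x_{n-1}$ and of $N$ functions of fixed pairs of linear forms. All such sums are annihilated by an operator $\partial_{x_n}P(\partial)$, where $P$ is a form of degree $O(N^{1/(n-2)})$ vanishing on $N$ given planes. The functions $h_j$ can be told apart only through the non-linearity of later neurons.
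\end{example}

\section{General lower bounds}\label{sec:general}
We first replace coarsenings by cuts in an auxiliary graph. We then build a model of the network in which the signals are linear but the backpropagated derivatives are not, and show that its rank is at most a constant times $d(r)$. Finally, we construct a cut whose cost is at most a constant times that rank.

\subsection{Flats and cuts}
Give the edges $u\to v$ real weights $w_{uv}$ that are algebraically independent over $\mathbb{Q}$. Let $g_{ut}$ be the sum, over all paths from $u$ to $t$, of the products of their weights. The results of Mason and Lindstr\"om, combined with Menger's theorem, give the following.

\begin{theorem}[\cite{Mas,Lin,Men}]\label{thm:menger}
For any sets of vertices $E$ and $X$, the rank of $(g_{ut})_{u\in E,\,t\in X}$ is the least size of a set of vertices that meets every path from $E$ to $X$.
\end{theorem}

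The linear network with these weights has signals $p_v=\sum_ig_{x_iv}\,x_i\neq0$. For a neuron $v$, let $U_v$ be the span of the forms $p_u$ with $u\to v$.

\begin{terminology}\leavevmode
\begin{itemize}
\item A \textbf{flat} is a space $W$ of linear forms spanned by some of the $p_v$. A vertex $v$ \textbf{lies in} $W$ if $p_v\in W$. It is \textbf{interior} to $W$ if it is a neuron and $U_v\subseteq W$. The \textbf{boundary} $\partial W$ consists of the vertices that lie in $W$ and are not interior to it.
\item A path of neurons $\gamma=(v_1,\dots,v_j)$ has the flat $W(\gamma)=U_{v_1}+\dots+U_{v_j}$. A pair of the form $(v_j,W(\gamma))$ is a \textbf{state}.
\item A \textbf{route} is a path of neurons that ends at $o$. It \textbf{visits} the states given by its initial segments.
\item A \textbf{cut} is a set $\cC$ of states such that every route visits a member of $\cC$. The \textbf{cost} of a state $(v,W)$ in degree $r$ is $\binom{r+\dim W}{r}$. The least total cost of a cut is $\chi(r)$.
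\end{itemize}
\end{terminology}

The parents of a neuron interior to $W$ lie in $W$. This has a consequence that we use repeatedly.
\begin{itemize}
\item[$(\star)$] If a path ends at a neuron interior to $W$ and has vertices that are not interior to $W$, then the last of these belongs to $\partial W$.
\end{itemize}

Put $\mu=n^{n-1}$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:flats}\leavevmode
\begin{enumerate}
\item[(a)] For every flat $W$, the forms $p_b$ with $b\in\partial W$ are a basis of $W$.
\item[(b)] If $(u,W)$ is a state, every vertex of $\partial W$ is a proper ancestor of $u$.
\item[(c)] If $(u,W)$ is a state and $t$ is interior to $W$, all vertices on all paths from $u$ to $t$ are interior to $W$.
\item[(d)] For each neuron $t$ there are at most $\mu$ states $(t,W)$. The boundaries of their flats contain at most $\mu-1$ neurons altogether.
\end{enumerate}
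\end{lemma}

\begin{proposition}\label{prop:convert}
We have $\kappa(r)+1\leq\mu\,\chi(r)$.
\end{proposition}

\begin{proof}
Let $\cC$ be a cut. We build a set $S$ together with a route $\gamma_s$ starting at each $s\in S$. Begin with $S=\{o\}$ and $\gamma_o=(o)$, and process each member $s$ of $S$ once, as follows.

Call $(t,W)\in\cC$ \emph{available to $s$} if $t$ is on $\gamma_s$ and all vertices of $\gamma_s$ from $s$ to $t$ are interior to $W$. Any member of $\cC$ visited by $\gamma_s$ is available. Choose an available state $(t_s,W_s)$ with $t_s$ as late on $\gamma_s$ as possible. Let $T_s$ be the set of $b\in\partial W_s$ that have a path to $s$ whose vertices after $b$ are interior to $W_s$. By $(\star)$ this is a separator of $s$, and $|T_s|\leq\dim W_s$ by Lemma \ref{lem:flats}(a). Add to $S$ each neuron $b\in T_s$ that is not yet there, and let $\gamma_b$ be such a path followed by $\gamma_s$. The process ends with a coarsening.

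We claim that each $b\in S$ either equals $t_b$ or belongs to $\partial W$ for some state $(t_b,W)$. Suppose $b\neq t_b$. Then $b\neq o$, so $b$ was added while some $s$ was processed. The vertex $t_b$ is not later than $t_s$ on $\gamma_b$, since otherwise $(t_b,W_b)$ would have been a later state available to $s$. Let $\gamma$ be the part of $\gamma_b$ after $b$, up to and including $t_b$. Its vertices are interior to $W_s$, so $W(\gamma)\subseteq W_s$. Now $b$ lies in $W(\gamma)$, being a parent of the first vertex of $\gamma$. It is not interior to $W(\gamma)$, because it is not interior to $W_s$. This proves the claim.

By Lemma \ref{lem:flats}(d), each state of $\cC$ is therefore chosen by at most $\mu$ members of $S$. Hence $\sum_{s\in S}\binom{r+|T_s|}{r}$ is at most $\mu$ times the cost of $\cC$.
\end{proof}

\subsection{Tangent functions and their ranks}
Let $c$ be a finite, possibly empty, list of extra indeterminates, and let $\K=\R(c,x)$. An \emph{operator} is a linear differential operator $\sum_\alpha P_\alpha\partial_x^\alpha$ with coefficients in $\K$. For a set $\cT\subseteq\R[c,x]$, let $\rk_r(\cT)$ be the rank over $\K$ of the matrix
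$$(\partial_x^\alpha\varphi)_{|\alpha|\leq r,\ \varphi\in\cT}.$$
This is the largest rank of the matrix at a real point $(c,x)$. It is also the codimension, among the operators of order at most $r$, of those that annihilate $\cT$. The following standard estimates are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:growth}
For any $\cT$ we have $\rk_{2r}(\cT)\leq2^n\rk_r(\cT)$. If $\rk_r(\cT)<\binom{r+n}{n}$, then
$$\rk_\ell(\cT)\leq\frac{nr}{\ell+n}\binom{\ell+n}{n}\qquad\text{for all }\ell\geq r.$$
\end{lemma}

Let $f=(f_v)$ assign real polynomials to the neurons. If $f_v$ is replaced by $f_v+\tau h$ for a polynomial $h$, the derivative of $F$ at $\tau=0$ is
\begin{equation}\label{eq:tangent}
h\big((y_u)_{u\to v}\big)\sum_{\text{paths from $v$ to $o$}}\ \ \prod_{\text{edges $s\to t$ of the path}}\frac{\partial f_t}{\partial y_s}.
\end{equation}
Let $\cT_f\subseteq\R[x]$ be the set of these \emph{tangent functions}, for all $v$ and $h$. Put $D(r)=\max_f\rk_r(\cT_f)$. Then
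\begin{equation}\label{eq:Dd}
D(r)\leq d(r)+1.
\end{equation}
Indeed, fix a point $q$ and make finitely many such perturbations at once. This gives a polynomial map into $\mathbf{J}_r$, whose differential has rank at most $d(r)$. The row $\alpha=0$ adds at most one to the rank.

\subsection{A model with linear signals}
Fix $r\geq1$. For a flat $W$, let $A_W\subseteq\R[x]$ be the algebra of polynomials in the forms belonging to $W$. For each edge $u\to v$ and each $1\leq i\leq n-1$, let $B^i_{uv}$ be the general element of $A_{U_v}$ of degree at most $r$, with its own indeterminate coefficients. From now on, $c$ is the list of all these coefficients. Put
$$\Lambda=\R[c][\varepsilon_1,\dots,\varepsilon_{n-1}]/(\varepsilon_1^2,\dots,\varepsilon_{n-1}^2).$$
The \emph{components} of an element of $\Lambda[x]$ are its coefficients at the square-free monomials in the $\varepsilon_i$. They belong to $\R[c,x]$. For $1\leq k\leq n$, define
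$$
G^k_{ut}=\sum_{\text{paths from $u$ to $t$}}\ \ \prod_{\text{edges $e$ of the path}}\Big(w_e+\sum_{i=k}^{n-1}\varepsilon_iB^i_e\Big),
\qquad a^k_u=G^k_{uo}.
$$
Thus $G^{k+1}$ is obtained from $G^k$ by setting $\varepsilon_k=0$, and $G^n_{ut}=g_{ut}$. Let $\cS$ be the set of components of all products $a^1_vh$, where $v$ is a neuron and $h\in A_{U_v}$.

These products have the shape of \eqref{eq:tangent}, with the derivatives $\partial f_t/\partial y_s$ perturbed and the signals left linear. We realize them by letting the network depend on the point at which it is evaluated.

\begin{proposition}\label{prop:model}
We have $\rk_r(\cS)\leq(2n+3)^{n-1}D(r)$.
\end{proposition}

\begin{proof}
It suffices to bound the rank at a real value of $c$ and a point $q\in\R^n$. For $h\in A_{U_v}$, choose a polynomial $\hat h$ in the variables $(y_u)_{u\to v}$ that becomes $h$ when $y_u=p_u(x)$. For parameters $\tau_i\in\R$ and $\zeta_i\in\R^n$, where $1\leq i\leq n-1$, consider the network with
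$$
f_v=\sum_{u\to v}w_{uv}y_u+\sum_{u\to v}\sum_{i=1}^{n-1}\big(\tau_iy_u-p_u(\zeta_i)\big)\hat B^i_{uv}(y).
$$
Let $\Psi_{v,h}(x;\tau,\zeta)$ be its tangent function \eqref{eq:tangent} for $v$ and $\hat h$. This is a polynomial in all its arguments.

Evaluate the network at a point $x$, with parameters satisfying $\zeta_i=\tau_ix$ for all $i$. By induction along the graph, all brackets $\tau_iy_u-p_u(\zeta_i)$ vanish and $y_v=p_v(x)$. At these values,
$$\frac{\partial f_v}{\partial y_u}=w_{uv}+\sum_i\tau_iB^i_{uv}(x).$$
So the polynomial $\Psi_{v,h}(x;\tau,\tau_1x,\dots,\tau_{n-1}x)$ becomes $a^1_vh$ when $\tau_i$ is replaced by $\varepsilon_i$. By the chain rule, the component of $a^1_vh$ at $\prod_{i\in I}\varepsilon_i$ is
\begin{equation}\label{eq:component}
\prod_{i\in I}\Big(\partial_{\tau_i}+\sum_{j=1}^nx_j\,\partial_{\zeta_{ij}}\Big)\Psi_{v,h}\,\Big|_{\tau=0,\ \zeta=0}.
\end{equation}

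Take any finite set of pairs $(v,h)$. The matrix $M(\tau,\zeta)=\big(\partial_x^\alpha\Psi_{v,h}(q;\tau,\zeta)\big)$, with rows indexed by $|\alpha|\leq r$, has rank at most $D(r)$ for every real $(\tau,\zeta)$. Hence it factors over $\R(\tau,\zeta)$ as a product $M_1M_2$ with inner dimension at most $D(r)$. By the Leibniz rule, a derivative of $M$ of order $|I|$ in the parameters has rank at most $2^{|I|}D(r)$ over that field. Its entries are polynomials, so the bound also holds at $\tau=0$, $\zeta=0$.

Expression \eqref{eq:component} expands into $(n+1)^{|I|}$ terms. Each is such a derivative of $\Psi_{v,h}$ multiplied by a monomial in $x$ that does not depend on $(v,h)$. Multiplication by a fixed polynomial acts linearly on Taylor polynomials of order $r$ at $q$, so it cannot increase the rank. The total rank is therefore at most
$$\sum_I(2n+2)^{|I|}D(r)=(2n+3)^{n-1}D(r).$$
\end{proof}

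\subsection{Constructing a cheap cut}
For each flat $W$, fix linear coordinates on $\R^n$ of which the first $k=\dim W$ form a basis of $W$. A \emph{$W$-operator} is an operator that differentiates only in these $k$ coordinates; its coefficients are still arbitrary elements of $\K$. Those of order at most $r$ form a $\K$-space of dimension $\binom{r+k}{r}$. We need three facts.
\begin{enumerate}
\item[(O1)] Every operator agrees on $A_W$ with a $W$-operator of no greater order. (Delete the terms that involve other derivatives.)
\item[(O2)] A non-zero $W$-operator of order $\ell$ is non-zero on some element of $A_W$ of degree at most $\ell$. (Apply it to the monomial that matches one of its terms of lowest order.)
\item[(O3)] A composition of non-zero $W$-operators is a non-zero $W$-operator. (Principal symbols multiply.)
\end{enumerate}

\begin{proposition}\label{prop:cut}
We have $\chi(r)\leq2^nn^2\mu\,\rk_r(\cS)$.
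\end{proposition}

\begin{proof}
Let $\cI$ be the space of operators of order at most $r$ that annihilate $\cS$. Let $\cS^+\supseteq\cS$ be the set of all elements of $\R[c,x]$ annihilated by $\cI$. Then $\rk_r(\cS^+)=\rk_r(\cS)$, and Lemma \ref{lem:growth} gives
\begin{equation}\label{eq:double}
\rk_{2r}(\cS^+)\leq2^n\rk_r(\cS).
\end{equation}
Operators are applied to elements of $\Lambda[x]$ componentwise. They commute with multiplication by elements of $\Lambda$.

Call a state $(v,W)$ \emph{absorbed} if
$$P\big(a_v^{\dim W}h\big)=0\qquad\text{for all }P\in\cI\text{ and }h\in A_W.$$
The same then holds for $h\in A_W\otimes\Lambda$. By the definition of $\cS$, every state $(v,U_v)$ is absorbed.

Along a route the flat can only grow. The \emph{entry states} of a route are its first state and the states at which its flat has just grown. The first entry state is absorbed.

\medskip\noindent
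\emph{Step 1: routes whose entry states are all absorbed.}
Let $(u,W)$ be the last entry state of such a route, and let $k=\dim W$. The route visits $(o,W)$, so $o$ is interior to $W$. By Lemma \ref{lem:flats}(c), $a^k_u\in A_W\otimes\Lambda$. It is a unit of this ring, because it differs from the non-zero number $g_{uo}$ by a nilpotent. Hence $\cI$ annihilates $A_W$. By (O2), $\cI$ contains no non-zero $W$-operator, so $\binom{r+k}{r}\leq\rk_r(\cS)$.

Let $\cC_0$ be the set of states $(o,W)$ that arise in this way. By Lemma \ref{lem:flats}(d), its cost is at most $\mu\rk_r(\cS)$.

\medskip\noindent
\emph{Step 2: the other routes.}
Any other route has a first entry state that is not absorbed. Let $(t,W)$ be the state visited just before it, and let $(u,W)$ be the preceding entry state, which is absorbed. We say that the route \emph{fails at $W$}, with \emph{entrance} $u$ and \emph{exit} $t$. Here $1\leq\dim W\leq n-1$.

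Fix $k$ with $1\leq k\leq n-1$. We construct a set $\cC_k$ of states that is visited by all routes failing at flats of dimension $k$. Number the vertices so that the numbers increase along edges. Go through the flats of dimension $k$ in non-decreasing order of the largest number occurring in $\partial W$, starting with $\cC_k=\emptyset$.

When $W$ is reached, let $\Gamma_W$ be the set of routes that fail at $W$ and visit no state yet in $\cC_k$. If it is empty, do nothing. Otherwise call $W$ \emph{selected}, and let $E_W$ and $X_W$ be the sets of entrances and exits of the routes in $\Gamma_W$. Let $m_W\geq1$ be the rank of $(g_{ut})_{u\in E_W,\,t\in X_W}$. By Theorem \ref{thm:menger}, some set $Z_W$ of $m_W$ vertices meets all paths from $E_W$ to $X_W$. Add to $\cC_k$
\begin{enumerate}
\item[(i)] all states $(z,W)$ with $z\in Z_W$;
\item[(ii)] all states $(b,V)$ with $b\in\partial W$ and $\dim V\leq k$.
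\end{enumerate}
A route in $\Gamma_W$ has flat $W$ from its entrance to its exit, so it visits a state of type (i). By Lemma \ref{lem:flats}(a) and (d), we have added at most $m_W+(n-1)\mu\leq n\mu\,m_W$ states. In the end, therefore,
\begin{equation}\label{eq:cost}
\text{cost of }\cC_k\leq n\mu\binom{r+k}{r}\sum_{W\text{ selected}}m_W.
\end{equation}

The states of type (ii) ensure the following.
\begin{equation}\label{eq:triangular}
\text{If $W$ is selected before $W'$, there is no path from $E_{W'}$ to $X_W$.}
\end{equation}
Suppose that such a path starts at $u'\in E_{W'}$. By Lemma \ref{lem:flats}(b), $u'$ has a larger number than all vertices of $\partial W'$, and hence than all vertices of $\partial W$. So the path avoids $\partial W$. It ends at a neuron interior to $W$, so $u'$ is interior to $W$ by $(\star)$. Take a route in $\Gamma_{W'}$ with entrance $u'$. Its initial segment up to $u'$ has flat $W'\not\subseteq W$, and thus contains a neuron that is not interior to $W$. By $(\star)$, this segment contains some $b\in\partial W$. The state visited at $b$ has a flat of dimension at most $k$, so it was added in (ii) when $W$ was treated. This contradicts the definition of $\Gamma_{W'}$.

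\medskip\noindent
\emph{Step 3: a triangular system of operators.}
Let $W$ be selected and let $m=m_W$. Choose $u_1,\dots,u_m\in E_W$ and $t_1,\dots,t_m\in X_W$ such that $(g_{u_it_j})$ is invertible. Each $t_j$ has a child $v_j$ such that the state $(v_j,W+U_{v_j})$ is not absorbed and has a flat of dimension $k'\geq k+1$. The element $a^{k'}_{v_j}$ arises from $a^{k+1}_{v_j}$ by setting some of the $\varepsilon_i$ to zero. Moreover, $A_{W+U_{v_j}}$ is spanned by products of elements of $A_{U_{v_j}}$ and $A_W$. So there are $P_j\in\cI$ and $\beta_j\in A_{U_{v_j}}$ such that
\begin{equation}\label{eq:nonzero}
h\longmapsto P_j\big(\beta_j\,a^{k+1}_{v_j}h\big)\quad\text{is not identically zero on }A_W.
\end{equation}
For fixed $h$, each component of this expression is an operator of order at most $r$ applied to $\beta_j$. By (O1) and (O2) we may therefore take $\deg\beta_j\leq r$.

Let $\delta_j$ be the directional derivative, in the coefficients of $B^k_{t_jv_j}$, for which $\delta_jB^k_{t_jv_j}=\beta_j$. It is a derivation of $\K$ that commutes with $\partial_x$, and it vanishes on $\R[x]$ and on all the other $B^i_e$. Since $\varepsilon_k^2=0$, we have for every neuron $u$
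$$\delta_ja^k_u=\varepsilon_k\,G^{k+1}_{ut_j}\,\beta_j\,a^{k+1}_{v_j}.$$
Let $Q_{W,j}$ be the operator obtained by applying $-\delta_j$ to the coefficients of $P_j$. Its order is at most $r$. Let $(u,V)$ be any absorbed state with $\dim V=k$. Applying $\delta_j$ to the identity $P_j(a^k_uh)=0$ gives
\begin{equation}\label{eq:Q}
Q_{W,j}\big(a^k_uh\big)=\varepsilon_kP_j\big(G^{k+1}_{ut_j}\,\beta_j\,a^{k+1}_{v_j}h\big)
\end{equation}
for $h\in A_V$. Both sides are $\Lambda$-linear in $h$, so \eqref{eq:Q} holds for all $h\in A_V\otimes\Lambda$.

By Lemma \ref{lem:flats}(c), the matrix $(G^{k+1}_{u_it_j})$ has entries in $A_W\otimes\Lambda$. It reduces to $(g_{u_it_j})$ modulo nilpotents, so it has an inverse $H$ over that ring. Put
$$e_{W,i}=\sum_{l=1}^mH_{il}\,a^k_{u_l}.$$
The states $(u_l,W)$ are absorbed. Hence, for $h\in A_W$, the components of $e_{W,i}h$ belong to $\cS^+$, and \eqref{eq:Q} yields
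\begin{equation}\label{eq:diagonal}
Q_{W,j}(e_{W,i}h)=
\begin{cases}
\varepsilon_kP_j\big(\beta_j\,a^{k+1}_{v_j}h\big)&\text{if }i=j,\\
0&\text{if }i\neq j.
\end{cases}
\end{equation}
If $W'$ is selected after $W$, then $G^{k+1}_{ut_j}=0$ for all $u\in E_{W'}$, by \eqref{eq:triangular}. So \eqref{eq:Q} also yields
\begin{equation}\label{eq:offdiagonal}
Q_{W,j}(e_{W',i}h)=0\qquad\text{for all $i$, $j$ and }h\in A_{W'}.
\end{equation}

\medskip\noindent
\emph{Step 4: counting.}
For each selected $W$ and each $j\leq m_W$, let $R_{W,j}$ be a $W$-operator of order at most $r$. We claim that if
$$\sum_{W,j}R_{W,j}\circ Q_{W,j}$$
annihilates $\cS^+$, then every $R_{W,j}$ is zero. Otherwise, let $W$ be the last selected flat with some $R_{W,i}\neq0$, and apply the sum to $e_{W,i}h$ with $h\in A_W$. By \eqref{eq:diagonal} and \eqref{eq:offdiagonal},
$$\varepsilon_k\,R_{W,i}\Big(P_i\big(\beta_i\,a^{k+1}_{v_i}h\big)\Big)=0\qquad\text{for all }h\in A_W.$$
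The factor $\varepsilon_k$ can be removed, because $a^{k+1}_{v_i}$ does not involve it. By \eqref{eq:nonzero} and (O1), some component of the inner expression is a non-zero $W$-operator applied to $h$. This contradicts (O3) and (O2), and the claim follows.

The sums above have order at most $2r$ and depend $\K$-linearly on the $R_{W,j}$. The claim and \eqref{eq:double} therefore give
$$\binom{r+k}{r}\sum_{W\text{ selected}}m_W\leq\rk_{2r}(\cS^+)\leq2^n\rk_r(\cS).$$
By \eqref{eq:cost}, the cost of $\cC_k$ is at most $2^nn\mu\rk_r(\cS)$. The union $\cC_0\cup\dots\cup\cC_{n-1}$ is a cut, and its cost is at most $2^nn^2\mu\rk_r(\cS)$.
\end{proof}

\subsection{Proofs of the main theorems}
Put $C_n=2^nn^{2n}(2n+3)^{n-1}$. Since $2n+3\leq4n$, we have $2C_n\leq nC_n\leq(2n)^{3n}$. Propositions \ref{prop:upper}, \ref{prop:convert}, \ref{prop:cut} and \ref{prop:model}, together with \eqref{eq:Dd}, give for all $r\geq1$
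\begin{equation}\label{eq:all}
d(r)+1\leq\kappa(r)+1\leq\mu\,\chi(r)\leq C_nD(r)\leq C_n\big(d(r)+1\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main-dim}]
The network computes all multiples of $p_o\neq0$, so $d(r)\geq1$. By \eqref{eq:all}, $d(r)\leq\kappa(r)\leq2C_nd(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $r=\ord(\cN)$ is finite. Then $D(r)<\binom{r+n}{n}$ by \eqref{eq:Dd}. Apply Lemma \ref{lem:growth} to each $\cT_f$, with $\ell=nC_nr$. By \eqref{eq:all},
\begin{equation}\label{eq:final}
\kappa(\ell)+1\leq\mu\,\chi(\ell)\leq C_nD(\ell)\leq\frac{nC_nr}{\ell+n}\binom{\ell+n}{n}<\binom{\ell+n}{n}.
\end{equation}
Hence $\rho(\cN)\leq nC_n\ord(\cN)$, and in particular $\rho(\cN)$ is finite. Proposition \ref{prop:upper} now gives all the assertions.
\end{proof}

\begin{corollary}\label{cor:algorithm}
Fix $n$. One can decide whether $\ord(\cN)$ is finite, and approximate $\ord(\cN)$ and $d(r)$ within a factor $(2n)^{3n}$, in time polynomial in the size of $\cN$ and in $r$.
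\end{corollary}

\begin{proof}
Finiteness is decided by computing a smallest separator for each of the $N$ neurons. Form the graph on the at most $\mu N$ states, with an edge $(u,W)\to(v,W+U_v)$ whenever $u\to v$. Flats can be compared by maximum flow computations, by Theorem \ref{thm:menger}. Cuts are the sets that separate the states $(v,U_v)$ from the states $(o,W)$ in this graph, so one more flow computation gives $\chi(r)$. By \eqref{eq:all}, $\mu\chi(r)$ approximates $d(r)$. If $\ord(\cN)$ is finite, then by \eqref{eq:all} and \eqref{eq:final} the least $\ell\geq1$ with $\mu\chi(\ell)<\binom{\ell+n}{n}$ lies between $\ord(\cN)$ and $nC_n\ord(\cN)\leq n^2C_nN$. It can be found by trying each value.
\end{proof}

\section{Multi-layer perceptrons}\label{sec:act}

\begin{proof}[Proof of Theorem \ref{main-act}]
There are at most $2Lm$ neurons and at most $2Lm^2$ connections. As in \cite[\S2]{FKF}, the derivatives of $F$ of orders $1,\dots,r$ are polynomials in the weights and in $r$ derivatives of each activation function. A constraint therefore exists once $r^n/n!>2Lmr+2Lm^2$. This gives the upper bound.

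For the lower bound, suppose that at some choice of weights and activations the first variations of $F$ have Taylor polynomials of order $r$ at $0$ that span all polynomials of degree at most $r$. By the submersion theorem, the computable functions then realize an open set of Taylor polynomials, so $\ord^{\rm act}(\cN)>r$. We identify linear forms with their coefficient vectors. The exponentials $e^{\lambda}$, with $\lambda$ in a set $\Omega$ of linear forms, have this spanning property if and only if no non-zero polynomial of degree at most $r$ vanishes on $\Omega$.

First let all activations be the identity. Each hidden neuron $v$ carries a linear form $p_v$, and $\partial F/\partial y_v$ is a constant $\eta_v$, given by a non-zero polynomial in the weights. Every choice of forms for which each layer spans $(\R^n)^*$ is attained by some weights. Since $m\geq n$, it follows that any non-empty Zariski open condition on the forms can be met with all $\eta_v\neq0$.

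Varying the activation at $v$ produces the first variations $\eta_ve^{\tau p_v}$ for all $\tau\in\R$. They span if no non-zero homogeneous polynomial of degree at most $r$ vanishes at all the $p_v$. This condition is Zariski open, and it holds when the forms include the grid $\{1\}\times\{0,\dots,r\}^{n-1}$. Hence
$$\ord^{\rm act}(\cN)\geq\big\lfloor(Lm)^{\frac1{n-1}}\big\rfloor.$$

Next, group the hidden layers into $\lfloor L/2\rfloor$ consecutive pairs. In each pair use $\exp$ in the first layer, $\log$ in the second, and the identity matrix of weights between them. Use identity activations elsewhere. Each pair then acts as one linear layer, with forms $p_1,\dots,p_m$ and constants $\eta_1,\dots,\eta_m$, and the remark on open conditions still applies. Varying the weight from the $i$th to the $j$th neuron inside a pair produces the first variation
$$\eta_j\,\frac{d}{d\tau}\log\big(e^{p_j}+\tau e^{p_i}\big)\Big|_{\tau=0}=\eta_j\,e^{p_i-p_j}.$$
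Put $a=\lfloor(m/2)^{1/n}\rfloor$, $b=\lfloor\lfloor L/2\rfloor^{1/n}\rfloor$ and $A=\{0,\dots,a-1\}^n$. Assign a different pair of layers to each $z\in\{0,\dots,b-1\}^n$, and let its forms include the sets $a^2z+A$ and $-aA$. This is possible because $2a^n\leq m$. The differences $p_i-p_j$ within pairs then cover the grid $\{0,\dots,a^2b-1\}^n$, so no non-zero polynomial of degree less than $a^2b$ vanishes on all of them. The latter condition on the forms is again Zariski open. Hence
$$\ord^{\rm act}(\cN)\geq a^2b\geq\frac18\Big(\frac{Lm^2}{12}\Big)^{\frac1n}.$$
The two lower bounds together prove the theorem.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}
For a fixed number of inputs, Hilbert's parameter count is correct up to a constant factor on every architecture, provided that it is applied to the best coarsening. Three questions remain open.
\begin{enumerate}
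\item \emph{How does the best constant in Theorem \ref{main} grow with $n$?} We have not tried to optimize $(2n)^{3n}$.
\item \emph{Is there a formula for $\ord^{\rm act}$ on all graphs?} Theorem \ref{main-act} covers only perceptrons of constant width. It shows that a general formula must account for both neurons and connections.
\item \emph{What is the least degree of a PDE constraint?} Our argument locates the order but does not write down an equation.
\end{enumerate}

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:flats}]
(a) Let $X$ be the set of vertices lying in $W$. Repeatedly expressing the forms of interior neurons through those of their parents shows that the $p_b$ with $b\in\partial W$ span $W$. It remains to prove that $|\partial W|\leq\dim W$.

By Theorem \ref{thm:menger}, some set $T$ of $\dim W$ vertices meets all paths from the inputs to $X$. Call a vertex \emph{shielded} if all paths from the inputs to it meet $T$. A shielded vertex outside $T$ is a neuron whose parents are shielded. By induction, the form of every shielded vertex is in the span of $\{p_t\}_{t\in T}$. This span therefore contains $W$, and it equals $W$ by dimension. So all shielded vertices lie in $W$, and every vertex of $X\setminus T$ is interior to $W$. Thus $\partial W\subseteq T$.

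(b) Let $W=W(\gamma)$, where $\gamma$ ends at $u$. The parents of the vertices of $\gamma$ are proper ancestors of $u$, and their forms span $W$. Repeatedly replacing interior neurons by their parents, we find that $W$ is spanned by those $p_b$ for which $b\in\partial W$ is a proper ancestor of $u$. By (a), no vertex of $\partial W$ can be missing.

(c) Otherwise, by $(\star)$, a path starting at $u$ would contain a vertex of $\partial W$. This contradicts (b), as the graph is acyclic.

(d) Form a rooted tree labeled by flats. The root has label $U_t$, and a node with label $W$ has one child, with label $W+U_b$, for each neuron $b\in\partial W$. Dimensions increase strictly from parent to child, and a flat of dimension $n$ has no neuron in its boundary. So the depth is at most $n-1$ and, by (a), each node has at most $n-1$ children. The tree has at most $\sum_{i=0}^{n-1}(n-1)^i\leq\mu$ nodes, and hence at most $\mu-1$ edges.

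When a path with flat $W$ is extended backwards by a neuron $b$, that neuron lies in $W$. Either it is interior and the flat is unchanged, or $b\in\partial W$ and the flat becomes $W+U_b$. So the flat of every state $(t,W)$ is a label, and every neuron in its boundary gives an edge of the tree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Order the multi-indices first by degree and then lexicographically. Let $\Delta$ be the set of multi-indices that are not the leading exponent of a non-zero operator annihilating $\cT$. Gaussian elimination gives
$$\rk_\ell(\cT)=\#\{\alpha\in\Delta:|\alpha|\leq\ell\}.$$
If $P$ annihilates $\cT$ and has leading exponent $\alpha$, then $\partial^\beta\circ P$ annihilates $\cT$ and has leading exponent $\alpha+\beta$. So $\Delta$ is closed under decreasing coordinates. The coordinatewise map $\alpha\mapsto\lfloor\alpha/2\rfloor$ thus preserves $\Delta$. It is at most $2^n$-to-one, which proves the first assertion.

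If $\rk_r(\cT)<\binom{r+n}{n}$, some $\alpha$ with $|\alpha|\leq r$ is outside $\Delta$, and so are all $\alpha+\beta$. Therefore
$$\rk_\ell(\cT)\leq\binom{\ell+n}{n}-\binom{\ell-r+n}{n}\leq r\binom{\ell+n-1}{n-1}=\frac{nr}{\ell+n}\binom{\ell+n}{n}.$$
\end{proof}

\end{document}
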